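\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wdom}{\trianglerighteq}
\newcommand{\nwdom}{\ntrianglerighteq}

\begin{document}

\title{\textbf{Existence of farsighted stable sets in large regional markets with couples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an existence theorem for farsighted stable sets that applies to couples markets without stable matchings. Hospitals are divided into $n$ regions with boundedly many hospitals and applicants, partners do not accept jobs in different regions, and couples agree on a ranking of the regions into $o(n)$ tiers. A farsighted stable set exists as soon as a suitable vanishing fraction of the regions are self-contained copies of one fixed market with three hospitals and three couples. Preferences within all other regions are arbitrary. In particular, suppose that a fixed positive fraction of the regions are self-contained, have at least three hospitals and three couples, and draw their preferences independently and uniformly. Then, with probability exponentially close to one, there is no stable matching but there is a farsighted stable set. Under the same conditions, we characterize the sets of matchings that farsighted stable sets induce on any self-contained region.
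\end{abstract}

\section{Introduction}

The existence theorem of Gale and Shapley (1962) fails once couples apply for pairs of positions (Roth, 1984). Three responses to this failure are prominent. One restricts the preferences of couples (Klaus and Klijn, 2005; Klaus, Klijn and Nakamura, 2009). Another adjusts the capacities of hospitals (Nguyen and Vohra, 2018). The third turns to large random markets, where stable matchings exist with high probability if the share of couples vanishes fast enough (Kojima, Pathak and Roth, 2013; Ashlagi, Braverman and Hassidim, 2014).

All three responses keep the assumption that agents are myopic. Agents who evaluate a deviation by the matching in which it ends are described by the indirect dominance relation of Harsanyi (1974) and Chwe (1994). The von Neumann--Morgenstern stable sets of this relation are called farsighted stable sets. With strict preferences, each stable outcome forms such a set on its own in hedonic games (Diamantoudi and Xue, 2003), marriage markets (Mauleon, Vannetelbosch and Vergote, 2011) and roommate markets (Klaus, Klijn and Walzl, 2011). Atay, Funck, Mauleon and Vannetelbosch (2025), henceforth AFMV, establish the same for couples.\footnote{Numbered results of AFMV refer to their preprint of April 2023. Do\u{g}an and Ehlers (2026) prove existence when myopic and farsighted agents coexist, in two-sided markets without couples.}

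These results are silent when there is no stable matching. For that case, Klaus, Klijn and Walzl and AFMV each give one market with a farsighted stable set and one without. AFMV then turn to a weaker concept, the DEM farsighted stable set of Herings, Mauleon and Vannetelbosch (2009, 2010). We know of no general existence theorem for farsighted stable sets in couples or roommate markets without stable matchings. Is existence in such markets an accident of particular examples?

We show that, in a broad class of large markets, it is the rule. Hospitals are divided into $n$ regions, and partners do not accept jobs in different regions. Regions are ranked into $d$ tiers on which couples agree, and a couple applies to at most one region per tier. A region is \emph{closed} if its applicants apply nowhere else. We exhibit a market $Q$ with three hospitals and three couples that has the following property. If regions have boundedly many hospitals and applicants, then $O(\sqrt{nd}\,\ln(2n/d))$ closed regions equal to $Q$ guarantee a farsighted stable set for the whole market, whatever the preferences within the other regions (Theorem~\ref{thm:main}). This is a vanishing fraction of the regions when $d=o(n)$.

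Enough copies of $Q$ arise by chance if a fixed positive fraction of the regions are closed, have at least three hospitals and three couples, and have independent uniformly random preferences. When $d/n$ is small, such a market has, with probability exponentially close to one, no stable matching and yet a farsighted stable set (Theorem~\ref{thm:random}). Every student may belong to a couple, no capacity is changed, and the solution concept is not weakened.

Under the same conditions we determine what the concept predicts. A set of matchings of a closed region is the projection of a farsighted stable set if and only if it is \emph{self-enforcing}, a condition that involves that region alone. Self-enforcing sets always exist, and the largest one is found by iterated elimination. They satisfy the deterrence and external stability conditions of the DEM concept, which thus emerge as local consequences of exact farsighted stability.

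The proof has two parts. First, we find a subexponential number of internally stable sets which together deter all deviations. Second, we show that $O(\ln q)$ copies of $Q$ can remove all dominance relations among $q$ such sets while preserving external stability. Several ingredients are borrowed. Self-enforcing sets are close relatives of the consistent sets of Chwe (1994) and the consistent choice sets of Vartiainen (2015). We obtain them by adapting the maximal chains of Banks (1985) and the minimal extending sets of Brandt (2011). The use of sequences of fixed composition to exclude dominance comes from coding theory (Berger, 1961; Gargano, K\"orner and Vaccaro, 1993), and Lemma~\ref{lem:code} is a variant of the separating systems of Friedman, Graham and Ullman (1969).

Section~\ref{sec:model} describes the model. Section~\ref{sec:fss} studies indirect dominance and self-enforcing sets. Sections~\ref{sec:regions} and~\ref{sec:switch} carry out the two parts of the proof. Section~\ref{sec:large} contains the theorems, and Section~\ref{sec:conc} discusses their limits.

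\section{Matching with couples}\label{sec:model}

We use the model of AFMV. A \emph{couples market} $P$ has a finite set $H$ of hospitals, each with one position, and a finite set $C$ of disjoint ordered pairs of students, called couples. Hospitals and couples are the \emph{agents}. Each hospital strictly ranks the students and the option $\emptyset$ of staying vacant. Each couple strictly ranks the pairs in $(H\cup\{u\})^2\setminus\{(h,h):h\in H\}$, where $u$ stands for unemployment. A student or a pair is \emph{acceptable} to an agent if it is ranked above $\emptyset$ or $(u,u)$, respectively.

A \emph{matching} $\mu$ assigns each student to at most one hospital and each hospital to at most one student. We write $\mu(h)$ and $\mu(c)$ for the assignments of hospital $h$ and couple $c$, and agents compare matchings by their own assignments. Let $\M$ be the set of matchings. A matching is \emph{acceptable} if every agent weakly prefers it to being unmatched.\footnote{This is weaker than individual rationality in AFMV, since a couple may still wish to give up one of its two positions.} Let $\A=\A(P)$ be the set of acceptable matchings. We write $[q]=\{1,\dots,q\}$.

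\begin{definition}
A nonempty coalition $T\subseteq H\cup C$ can \emph{enforce} $\mu'$ over $\mu$ if, for all $c\in C$ and $h\in H$: (i) if $\mu'(h)\in c$ and $\mu'(h)\ne\mu(h)$, then $c$ and $h$ both belong to $T$; and (ii) if $\mu(h)\in c$ and $\mu'(h)=\emptyset$, then $c$ or $h$ belongs to $T$.
\end{definition}

A matching is \emph{stable} if no coalition can enforce over it a matching that all of its members strictly prefer.

\begin{definition}\label{def:regional}
A \emph{regional market} with $n$ regions and $d\le n$ tiers is a couples market together with a partition of $H$ into regions $H_1,\dots,H_n$ and an assignment of a tier in $[d]$ to each region, such that:
\begin{enumerate}[label=(R\arabic*)]
\item Each pair that is acceptable to a couple uses hospitals of a single region. The couple is then an \emph{applicant} to that region.
\item A couple applies to at most one region of each tier. If $t<t'$, it prefers each of its acceptable pairs in tier $t$ to each of its acceptable pairs in tier $t'$.
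\end{enumerate}
\end{definition}

The \emph{local market} $P_j$ consists of $H_j$ and its applicants, with the induced preferences. Region $j$ is \emph{closed} if its applicants apply to no other region. The \emph{projection} of a set of acceptable matchings on a closed region is the set of their restrictions to that region.

We write $P=P'+P''$ if the agents of $P$ split into two markets $P'$ and $P''$ and no couple of either market accepts a pair involving a hospital of the other. Thus a closed region is a summand. Hospitals that occur in no acceptable pair, and couples without acceptable pairs, are unmatched in every acceptable matching. We disregard them when we call a region a \emph{copy} of a given market.

\section{Farsighted stable sets}\label{sec:fss}

\begin{definition}
A matching $\mu$ \emph{indirectly dominates} $\nu$, written $\mu\gg\nu$, if there are matchings $\nu=\nu^0,\dots,\nu^K=\mu$ with $K\ge1$ such that, for each $i<K$, some coalition whose members all strictly prefer $\mu$ to $\nu^i$ can enforce $\nu^{i+1}$ over $\nu^i$.
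\end{definition}

\begin{definition}
A set $V\subseteq\M$ is \emph{internally stable} if no member of $V$ indirectly dominates a member of $V$. It is \emph{externally stable} if each matching outside $V$ is indirectly dominated by a member of $V$. A \emph{farsighted stable set} is a set with both properties.
\end{definition}

No matching indirectly dominates itself. We say that $\mu$ \emph{weakly dominates} $\nu$, and write $\mu\wdom\nu$, if $\mu=\nu$ or $\mu\gg\nu$. A set weakly dominates $\nu$ if one of its members does, and it is \emph{dominating} if it weakly dominates every acceptable matching. A matching \emph{avoids} a set if it weakly dominates none of its members.

The first lemma is a version of Proposition~1 of AFMV. We prove it because we need an explicit form that holds for all acceptable matchings. For $\mu\in\A$ and $\nu\in\M$, let $\nu^\mu(c)$ be obtained from $\nu(c)$ by replacing with $u$ each hospital that strictly prefers $\mu$ to $\nu$. Couple $c$ is \emph{stuck} at $\nu$ relative to $\mu$ if
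\[
\nu(c)\succ_c\mu(c)\qquad\text{and}\qquad \nu^\mu(c)\succ_c\mu(c).
\]
In that case $\nu^\mu(c)\ne(u,u)$, so at most one hospital has been replaced.

\begin{lemma}\label{lem:stuck}
Let $\mu\in\A$ and $\nu\in\M$. Then $\mu\wdom\nu$ if and only if no couple is stuck at $\nu$ relative to $\mu$.
\end{lemma}

\begin{proof}
We may assume that $\mu\neq\nu$. Suppose that $c$ is stuck and that some sequence shows $\mu\gg\nu$. As long as $c$ holds $\nu(c)$ or $\nu^\mu(c)$, neither $c$ nor any hospital in $\nu^\mu(c)$ strictly prefers $\mu$, so none of them belongs to the moving coalition. Hence $c$ keeps the positions in $\nu^\mu(c)$ and gains no new one. It therefore holds $\nu(c)$ or $\nu^\mu(c)$ throughout. Neither pair is $\mu(c)$, a contradiction.

Suppose that no couple is stuck. Treat the couples with $\nu(c)\ne\mu(c)$ one at a time. If $\mu(c)\succ_c\nu(c)$, then $c$ gives up any positions it holds. Otherwise $\mu(c)\succeq_c\nu^\mu(c)$, and the hospitals in $\nu(c)$ that strictly prefer $\mu$ dismiss their students. Now either $c$ holds $\mu(c)$, or it strictly prefers $\mu$ and gives up any remaining position. After these moves every couple holds $\mu(c)$ or $(u,u)$. The couples that do not hold $\mu(c)$, if there are any, and the hospitals that $\mu$ assigns to them are all unmatched. They can enforce $\mu$, and they strictly prefer it because it is acceptable.
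\end{proof}

We have $\A(P'+P'')=\A(P')\times\A(P'')$. Since Lemma~\ref{lem:stuck} treats each couple separately, acceptable matchings of a sum satisfy
\begin{equation}\label{eq:product}
(\mu',\mu'')\wdom(\nu',\nu'')\iff \mu'\wdom\nu'\ \text{ and }\ \mu''\wdom\nu''.
\end{equation}
The next lemma allows us to work with acceptable matchings only.

\begin{lemma}\label{lem:acceptable}
\begin{enumerate}[label=(\alph*)]
\item For each $\nu\in\M$ there is $\nu^*\in\A$ such that every $\mu\in\A$ with $\mu\wdom\nu^*$ satisfies $\mu\wdom\nu$.
\item The farsighted stable sets are exactly the internally stable dominating subsets of $\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Starting from $\nu$, let hospitals dismiss all unacceptable students. Then unmatch each couple that is left with a pair worse than $(u,u)$. Call the result $\nu^*$. Suppose that $c$ is stuck at $\nu$ relative to $\mu\in\A$. A hospital with an unacceptable student strictly prefers $\mu$, so the first step leaves $c$ with $\nu(c)$ or $\nu^\mu(c)$. Both pairs are acceptable, so the second step does not affect $c$. Thus $c$ is stuck at $\nu^*$, and Lemma~\ref{lem:stuck} gives the claim.

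(b) By (a), a dominating subset of $\A$ is externally stable. It remains to show that a farsighted stable set $V$ lies in $\A$. Suppose that agent $i$ strictly prefers being unmatched to $\nu\in V$. Let $\nu'$ arise from $\nu$ when $i$ dissolves its matches. Then $\nu'\gg\nu$, so $\nu'\notin V$, and $\mu\gg\nu'$ for some $\mu\in V$. Along the sequence from $\nu'$ to $\mu$, agent $i$ stays unmatched until it first joins a coalition, if it ever does. So $i$ weakly prefers $\mu$ to being unmatched, and strictly prefers $\mu$ to $\nu$. Adding the move from $\nu$ to $\nu'$ at the start gives $\mu\gg\nu$, a contradiction.
\end{proof}

\begin{example}[Roth, 2008; AFMV, Example 4]\label{ex:roth}
The market $R$ has the following preferences. Here and below, only acceptable options are listed, from best to worst.
\[
\begin{array}{cc@{\qquad}cc}
h_1&h_2&(s_1,s_2)&(s_3,s_4)\\ \hline
s_1&s_3&(h_1,h_2)&(h_1,u)\\
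s_3&s_2&&(h_2,u)
\end{array}
\]
Describe a matching by the students at $h_1$ and $h_2$. The acceptable matchings are the empty one, $\rho_0=(\emptyset,s_3)$, $\rho_1=(s_3,\emptyset)$ and $\rho_2=(s_1,s_2)$, and none of them is stable. By Lemma~\ref{lem:stuck}, $\rho_a$ weakly dominates every acceptable matching except $\rho_{a+1}$, with indices modulo~$3$. Among acceptable matchings, the empty one weakly dominates only itself. Hence $R$ has no farsighted stable set.

However, by \eqref{eq:product}, the market $R+R$ has the farsighted stable set
\[
\{(\rho_0,\rho_0),\ (\rho_1,\rho_2),\ (\rho_2,\rho_1)\}.
\]
Whenever one member dominates another in the first region, it fails to do so in the second.
\end{example}

The projection of a farsighted stable set therefore need not be internally stable. It does retain the following property.

\begin{definition}
A nonempty set $X\subseteq\A$ is \emph{self-enforcing} if, for all $\mu\in X$ and $\nu\in\A$ with $\mu\nwdom\nu$, there is $\mu'\in X$ such that $\mu'\wdom\nu$ and $\mu'\nwdom\mu$.
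\end{definition}

In words, after a departure from $\mu$, agents can either return to $\mu$ or reach a member of $X$ that could not have motivated the departure. Every self-enforcing set is dominating. Call a set \emph{acyclic} if it contains no cycle of $\gg$, including cycles of length two.

\begin{lemma}\label{lem:banks}
Every couples market has a self-enforcing set $X$ that contains an acyclic dominating set $Y$.
\end{lemma}

\begin{proof}
Call $X\subseteq\A$ \emph{extending} if every acyclic subset of $X$ that weakly dominates all members of $X$ is dominating. The set $\A$ is extending and the empty set is not. Let $X$ be a minimal extending set, and let $\mu\in X$.

By minimality, some acyclic set $Y_\mu\subseteq X\setminus\{\mu\}$ weakly dominates all members of $X\setminus\{\mu\}$ but is not dominating. Since $X$ is extending, $Y_\mu$ does not weakly dominate $\mu$. So $Y_\mu\cup\{\mu\}$ is acyclic. It weakly dominates all members of $X$, and hence it is dominating. If $\nu\in\A$ and $\mu\nwdom\nu$, then some member of $Y_\mu$ weakly dominates $\nu$, and that member does not weakly dominate $\mu$. Thus $X$ is self-enforcing, and we may take $Y=Y_\mu\cup\{\mu\}$ for any $\mu\in X$.
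\end{proof}

A set $X$ \emph{deters external deviations} if, whenever a coalition can enforce $\nu\notin X$ over $\mu\in X$, there is $\mu'\in X$ with $\mu'\gg\nu$ that some member of the coalition does not strictly prefer to $\mu$. A \emph{DEM farsighted stable set} is a minimal set that deters external deviations and is externally stable.

\begin{proposition}\label{prop:self}
\begin{enumerate}[label=(\alph*)]
\item The projection on $P$ of a farsighted stable set of $P+P'$ is self-enforcing.
\item Every market $P$ has a largest self-enforcing set $L(P)$. It is obtained from $\A$ by repeatedly deleting a matching $\mu$ for which there is $\nu\in\A$ such that $\mu\nwdom\nu$ and every remaining matching that weakly dominates $\nu$ also weakly dominates $\mu$.
\item Every self-enforcing set deters external deviations and is externally stable. Hence it contains a DEM farsighted stable set.
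\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $(\mu,z)$ belong to a farsighted stable set $V$, and let $\nu\in\A(P)$ with $\mu\nwdom\nu$. Some $(\mu',z')\in V$ weakly dominates $(\nu,z)$. Then $\mu'\wdom\nu$, so $\mu'\ne\mu$. Since $z'\wdom z$, internal stability and \eqref{eq:product} give $\mu'\nwdom\mu$.

(b) By induction, no member of a self-enforcing set is ever deleted. The final set is therefore nonempty by Lemma~\ref{lem:banks}, and it is self-enforcing because no further deletion is possible.

(c) External stability follows from Lemma~\ref{lem:acceptable}(a). Suppose that $T$ can enforce $\nu\notin X$ over $\mu\in X$. There is $\mu'\in X$ such that $\mu'\wdom\nu^*$ and either $\mu'=\mu$ or $\mu'\nwdom\mu$. Then $\mu'\gg\nu$. If all members of $T$ strictly preferred $\mu'$ to $\mu$, we would obtain $\mu'\gg\mu$, which is false in both cases.
\end{proof}

\section{Markets with many regions}\label{sec:regions}

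A self-enforcing set of a market with many regions may have exponentially many members. We now show that far fewer objects suffice if internally stable sets take the place of single matchings.

\begin{definition}
A \emph{deterrence family} of size $q$ is a list $I_1,\dots,I_q$ of nonempty internally stable subsets of $\A$ with the following property. For all $a\in[q]$ and $\nu\in\A$, there is $\mu\in I_1\cup\dots\cup I_q$ such that $\mu\wdom\nu$ and $\mu$ either belongs to $I_a$ or avoids $I_a$.
\end{definition}

Repetitions are allowed, so the size can always be increased. The singletons of a self-enforcing set form a deterrence family. By Lemma~\ref{lem:banks}, every market thus has one of size $|\A|$.

\begin{lemma}\label{lem:sum}
For each $b$ there is a constant $\kappa_1=\kappa_1(b)$ with the following property. Let $P$ be a sum of $m$ markets, each with at most $b$ hospitals and at most $b$ couples. For every integer $g\ge1$, the market $P$ has a deterrence family whose size $q$ satisfies
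\[
\ln q\le\kappa_1\Bigl(g+\frac mg\ln(2g)\Bigr).
\]
\end{lemma}

\begin{proof}
Up to relabeling there are finitely many markets of this size, say $\tau$, and each has at most $N=(2b+1)^b$ matchings. Partition the summands into $r\le m/g+\tau$ groups, each consisting of at most $g$ identical markets.

Consider a group of $\ell$ copies of a market $G$, and fix sets $Y\subseteq X\subseteq\A(G)$ as in Lemma~\ref{lem:banks}. Given nonnegative integers $(m_y)_{y\in Y}$ with sum $\ell$, the corresponding \emph{composition class} is the set of profiles in $Y^\ell$ in which each $y$ occurs exactly $m_y$ times. The composition classes partition the dominating set $Y^\ell$.

Each composition class is internally stable. Indeed, since $Y$ is acyclic, we can number its members so that $y\gg y'$ implies that $y$ has the larger number. If one profile in $Y^\ell$ indirectly dominates another, it has a larger sum of numbers, and hence a different composition.

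Call $J$ a \emph{block} if it is a composition class or a singleton contained in $X^\ell$. We claim that:
\begin{equation}\label{eq:block}
\begin{minipage}{0.84\textwidth}
if a block $J$ does not weakly dominate $\nu\in\A(G)^\ell$, then some $x\in X^\ell$ weakly dominates $\nu$ and avoids $J$.
\end{minipage}
\end{equation}

If $J=\{\mu\}$, then $\mu_i\nwdom\nu_i$ for some $i$. Choose $x_i\in X$ with $x_i\wdom\nu_i$ and $x_i\nwdom\mu_i$. In every other coordinate choose any member of $X$ that weakly dominates that coordinate of $\nu$.

Now let $J$ have composition $(m_y)$. For $y\in Y$ put
\[
T_y=\{\omega\in\A(G):\ \text{every }x\in X\text{ with }x\wdom\omega\text{ satisfies }x\wdom y\}.
\]
Since $X$ is self-enforcing, $y$ weakly dominates every member of $T_y$. If $T_y$ and $T_{y'}$ intersect, it follows that $y\wdom y'$ and $y'\wdom y$, so $y=y'$ by acyclicity. The sets $T_y$ are therefore disjoint.

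Suppose that, for every $y$, at least $m_y$ coordinates of $\nu$ lie in $T_y$. Since $\sum_y m_y=\ell$, exactly $m_y$ do, and every coordinate lies in some $T_y$. Replacing each coordinate in $T_y$ by $y$ then gives a member of $J$ that weakly dominates $\nu$, contrary to our assumption. So, for some $y$, fewer than $m_y$ coordinates of $\nu$ lie in $T_y$. In these coordinates put $x_i=y$. In the others choose $x_i\in X$ with $x_i\wdom\nu_i$ and $x_i\nwdom y$. Then $x\wdom\nu$, and fewer than $m_y$ coordinates of $x$ weakly dominate $y$. Hence $x$ avoids $J$, which proves \eqref{eq:block}.

Our family consists of all products of one block from each group in which at most one factor is not a composition class. These products are internally stable by \eqref{eq:product}. Let $I$ be one of them, and suppose that it does not weakly dominate $\nu\in\A(P)$. Then, in some group, the factor of $I$ does not weakly dominate the corresponding part of $\nu$. Use \eqref{eq:block} in that group, and in every other group take a member of a composition class that weakly dominates the corresponding part of $\nu$. The resulting matching lies in a member of the family, weakly dominates $\nu$ and avoids $I$. So we have a deterrence family.

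Each group has at most $(g+1)^N$ composition classes and at most $N^g$ singletons. Hence $q\le(1+rN^g)(g+1)^{Nr}$, and
\[
\ln q\le r+g\ln N+Nr\ln(g+1).
\]
The bound follows from $r\le m/g+\tau$ and $\ln(g+1)\le\min\{g,\ln(2g)\}$.
\end{proof}

Tiers do not form a sum, because the couples available to a tier depend on the matching in earlier tiers. Their deterrence families can nevertheless be combined. For $U\subseteq C$, let $P^t[U]$ be the market formed by the hospitals of tier $t$ and those of their applicants that belong to $U$.

\begin{lemma}\label{lem:tiers}
Let $P$ be a regional market with $d$ tiers. Suppose that, for all $t$ and $U$, the market $P^t[U]$ has a deterrence family $(I^{t,U}_a)_{a\in[q_t]}$. Then $P$ has a deterrence family of size $q_1\cdots q_d$. The restrictions to tier $1$ of the matchings in this family are exactly the members of $\bigcup_a I_a^{1,C}$.
\end{lemma}

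\begin{proof}
For $\mu\in\A$, let $\mu_t$ be its restriction to tier $t$, and let $U_t(\mu)$ be the set of couples without a position in tiers $1,\dots,t-1$. This set depends only on $\mu_1,\dots,\mu_{t-1}$. By (R1), the acceptable matchings are exactly those obtained by choosing successively $\mu_t\in\A(P^t[U_t(\mu)])$. For $\nu\in\A$, let $\nu_t|U$ be $\nu_t$ with the couples outside $U$ removed. We claim that
\begin{equation}\label{eq:tiers}
\mu\wdom\nu\iff \mu_t\wdom\nu_t|U_t(\mu)\ \text{ in }P^t[U_t(\mu)]\text{ for every }t.
\end{equation}
We apply Lemma~\ref{lem:stuck} to both sides. An unemployed couple is never stuck, so consider a couple $c$ that $\nu$ places in tier $t$. If $c\notin U_t(\mu)$, then $c$ prefers $\mu$ by (R2), and it is absent from $P^t[U_t(\mu)]$. If $c\in U_t(\mu)$, the pairs $\nu(c)$ and $\nu^\mu(c)$ are the same in $P$ as in $P^t[U_t(\mu)]$. Either $\mu(c)=\mu_t(c)$, or $\mu$ places $c$ in a later tier and $\mu_t(c)=(u,u)$. In the latter case, (R2) shows that a pair within tier $t$ is better than $\mu(c)$ if and only if it is better than $(u,u)$. So $c$ is stuck in one market if and only if it is stuck in the other. This proves \eqref{eq:tiers}.

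For $a=(a_1,\dots,a_d)\in[q_1]\times\dots\times[q_d]$, define the nonempty set
\[
I_a=\{\mu\in\A:\ \mu_t\in I_{a_t}^{t,U_t(\mu)}\text{ for every }t\}.
\]
By \eqref{eq:tiers}, if $\mu\wdom\mu'$ and the two matchings agree before tier $t$, then $\mu_t\wdom\mu'_t$. Induction on $t$ and the internal stability of the sets $I^{t,U}_{a_t}$ now give the following fact: if $\mu\wdom\mu'$ and both satisfy the conditions defining $I_a$ in the first $t$ tiers, then they agree in those tiers. In particular, $I_a$ is internally stable.

Fix $a$ and $\nu\in\A$. Choose $\mu_1,\dots,\mu_d$ successively, taking for $\mu_t$ the matching that the deterrence family of $P^t[U_t(\mu)]$ provides for the index $a_t$ and the matching $\nu_t|U_t(\mu)$. Then $\mu$ lies in some $I_{a'}$, and $\mu\wdom\nu$ by \eqref{eq:tiers}. Suppose that $\mu\notin I_a$, and let $t$ be the first tier whose condition fails. Then $\mu_t$ avoids $I^{t,U_t(\mu)}_{a_t}$. If $\mu\wdom\mu'$ for some $\mu'\in I_a$, then $\mu$ and $\mu'$ agree before tier $t$, so $\mu_t\wdom\mu'_t\in I^{t,U_t(\mu)}_{a_t}$. This is a contradiction, so $\mu$ avoids $I_a$. The last assertion is immediate from the definition of the sets $I_a$.
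\end{proof}

\section{Markets with stabilizing regions}\label{sec:switch}

The union of a deterrence family is dominating, but a matching in one of its sets may dominate a matching in another. In Example~\ref{ex:roth}, a second region removed such relations. We now give a single small market whose copies do this for every deterrence family.

\begin{example}\label{ex:Q}
The market $Q$ is obtained from $R$ by adding one hospital and one couple.
\[
\begin{array}{ccc@{\qquad}ccc}
h_1&h_2&h_3&(s_1,s_2)&(s_3,s_4)&(s_5,s_6)\\ \hline
s_1&s_3&s_6&(h_1,h_2)&(h_1,u)&(h_3,h_2)\\
s_6&s_5&s_5&&(h_2,u)&(h_3,h_1)\\
s_3&s_2&&&&(h_3,u)\\
&s_6&&&&(h_2,h_3)\\
&&&&&(u,h_3)
\end{array}
\]
Listing the students at $h_1,h_2,h_3$, consider the acceptable matchings
\begin{gather*}
\alpha_0=(\emptyset,s_3,s_6),\qquad \alpha_1=(s_3,s_6,s_5),\qquad \alpha_2=(s_1,s_2,s_5),\\
\beta_0=(s_6,s_3,s_5),\qquad \beta_1=(s_3,s_5,s_6).
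\end{gather*}
For each of these matchings $\mu$, the next table gives $\nu^\mu(c)$ for every pair $\nu(c)$ that $c$ strictly prefers to $\mu(c)$. A star marks the cases in which $c$ is stuck.
\[
\begin{array}{cc|ccccc}
c&\nu(c)&\alpha_0&\alpha_1&\alpha_2&\beta_0&\beta_1\\ \hline
(s_1,s_2)&(h_1,h_2)&(h_1,u)&(h_1,h_2)^*&&(h_1,u)&(h_1,u)\\
(s_3,s_4)&(h_1,u)&(h_1,u)^*&&(u,u)&(u,u)&\\
&(h_2,u)&&&(h_2,u)^*&&\\
(s_5,s_6)&(h_3,h_2)&(u,u)&&(h_3,u)&(h_3,u)&(u,u)\\
&(h_3,h_1)&(u,h_1)&&(h_3,u)&&(u,h_1)\\
&(h_3,u)&(u,u)&&&&(u,u)\\
&(h_2,h_3)&(u,h_3)&&&&
\end{array}
\]
Let $\Omega_0$, $\Omega_1$ and $\Omega_2$ be the sets of acceptable matchings that place, respectively, $s_3$ at $h_2$, $s_3$ at $h_1$, and $(s_1,s_2)$ at $(h_1,h_2)$. These sets are pairwise disjoint, with $\alpha_a\in\Omega_a$, $\beta_0\in\Omega_0$ and $\beta_1\in\Omega_1$. By Lemma~\ref{lem:stuck}, every $\nu\in\A(Q)$ satisfies
\begin{equation}\label{eq:Q}
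\beta_0\wdom\nu,\qquad\beta_1\wdom\nu,\qquad \alpha_a\wdom\nu\iff\nu\notin\Omega_{a+1}\quad(\text{indices modulo }3).
\end{equation}
\end{example}

We use copies of $Q$ in pairs. In $Q+Q$ define
\begin{gather*}
p_0=(\alpha_1,\alpha_2),\qquad p_1=(\alpha_0,\alpha_0),\qquad p_2=(\alpha_2,\alpha_1),\\
e=(\beta_0,\beta_0),\qquad e'=(\alpha_0,\beta_0),\qquad f=(\beta_1,\beta_0),
\end{gather*}
and put $B_0=\{p_0,p_1,p_2\}$, $B_1=\{e,e'\}$ and $B_2=\{f\}$. For $a=1,2$, let $Z_a$ be the set of acceptable matchings that are weakly dominated by $p_a$ and by no other member of $B_0$. Thus $Z_1\cap Z_2=\emptyset$. The following facts follow directly from \eqref{eq:product} and \eqref{eq:Q}.
\begin{enumerate}[label=(Q\arabic*)]
\item $B_0$ is internally stable. It is dominating, because each of the two components of a matching rules out at most one of $p_0,p_1,p_2$.
\item Each of $e$ and $f$ weakly dominates every acceptable matching.
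\item $B_1\subseteq Z_1$ and $B_2\subseteq Z_2$.
\item $e'$ weakly dominates every member of $Z_1$, but $e'\nwdom f$.
\end{enumerate}

To coordinate many pairs we need a system of labels. For $q\ge1$, let
\[
k=k(q)=\lceil3240\ln(5q)\rceil\qquad\text{and}\qquad W=[q]\times[5].
\]
We call the five sets $[q]\times\{\ell\}$ the \emph{layers} of $W$.

\begin{lemma}\label{lem:code}
There are maps $\varphi_1,\dots,\varphi_k:W\to\{0,1,2\}$ such that:
\begin{enumerate}[label=(\alph*)]
\item for all distinct $w,w'\in W$ and all $v,v'\in W\setminus\{w,w'\}$, possibly equal, some $i$ satisfies $\varphi_i(w)=1$, $\varphi_i(w')=2$ and $\varphi_i(v)=\varphi_i(v')=0$;
\item each $\varphi_i$ takes nonzero values on at most two layers.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the maps independently. For each one, pick two layers uniformly at random, give their elements independent uniform values in $\{0,1,2\}$, and give all other elements the value $0$. A map serves a given quadruple in (a) with probability at least $\frac1{10}\cdot3^{-4}=\frac1{810}$. The probability that some quadruple is served by no map is therefore less than $(5q)^4\exp(-k/810)\le1$.
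\end{proof}

The next lemma is the key step. It shows that $2k(q)$ copies of $Q$ can realize any prescribed pattern of non-dominance among $q$ indices, while each matching is affected by one index only.

\begin{lemma}\label{lem:switch}
Let $S$ be the sum of $2k(q)$ copies of $Q$. There are sets $E_1,\dots,E_q\subseteq\A(S)$ and a map $\lambda:\A(S)\to[q]$ with the following property. For each $a\in[q]$ and each $F\subseteq[q]\setminus\{a\}$, there is a nonempty internally stable set $K(a,F)\subseteq E_a$ such that:
\begin{enumerate}[label=(\roman*)]
\item every member of $K(a,F)$ avoids $E_{a'}$ for all $a'\in F$;
\item $K(a,F)$ weakly dominates every $x\in\A(S)$ with $\lambda(x)\notin F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write acceptable matchings of $S$ as $x=(x_1,\dots,x_k)$ with $x_i\in\A(Q+Q)$, and take maps as in Lemma~\ref{lem:code}. For $v\in W$, let $E(v)=\prod_iB_{\varphi_i(v)}$, and let $D(v)$ consist of the members of $E(v)$ in which $e'$ does not occur. By (Q1) and (Q2), $D(v)$ is dominating. For distinct $v,w\in W$, fix a coordinate $i(v,w)$ whose map takes the value $1$ at $v$ and the value $2$ at $w$.

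\smallskip
\emph{Step 1: avoiding a prescribed set of labels.} Say that $z\in D(v)$ \emph{points at} $w\ne v$ if $z_i=p_{\varphi_i(w)}$ for every $i$ with $\varphi_i(v)=0\ne\varphi_i(w)$. If $z$ does not point at $w$, then by (Q3) it avoids $E(w)$, on account of a coordinate with $\varphi_i(v)=0$. Moreover:
\begin{equation}\label{eq:unique}
\begin{minipage}{0.84\textwidth}
if $z\in D(v)$ points at $w$, and $\tilde z\in D(v)$ differs from $z$ in at most one coordinate, then $\tilde z$ points at no $w'\ne w$.
\end{minipage}
\end{equation}
Indeed, let $w'\notin\{v,w\}$. Lemma~\ref{lem:code}(a) gives two coordinates with $\varphi_i(v)=0$ at which $(\varphi_i(w),\varphi_i(w'))$ equals $(1,2)$ and $(2,1)$, respectively. At one of them, $\tilde z_i=z_i=p_{\varphi_i(w)}\ne p_{\varphi_i(w')}$. In particular, each $z$ points at one label at most.

For $\Phi\subseteq W\setminus\{v\}$, obtain $D(v,\Phi)\subseteq E(v)$ from $D(v)$ as follows. In each $z$ that points at some $w\in\Phi$, replace $e$ by $e'$ in coordinate $i(v,w)$. Leave the other members unchanged. Distinct members of $D(v,\Phi)$ differ in a coordinate with $\varphi_i(v)=0$, so this set is internally stable by (Q1). Every member avoids $E(w)$ for every $w\in\Phi$. For a member that pointed at $w$, this holds because $e'\nwdom f$. For the others it was noted above.

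\smallskip
\emph{Step 2: the matchings that are no longer dominated.} For $x\in\A(S)$, let $\Lambda(x)$ be the set of ordered pairs $(v,w)$ of distinct labels such that
\begin{enumerate}[label=(L\arabic*)]
\item $x_i\in Z_{\varphi_i(w)}$ whenever $\varphi_i(v)=0\ne\varphi_i(w)$, and
\item $x_{i(v,w)}\notin Z_1$.
\end{enumerate}
We claim that if $D(v,\Phi)$ does not weakly dominate $x$, then $(v,w)\in\Lambda(x)$ for some $w\in\Phi$.

Take $z\in D(v)$ with $z\wdom x$. It must have been modified, so it points at some $w\in\Phi$, and $e'\nwdom x_{i(v,w)}$. By (Q4), this gives (L2). Suppose that (L1) fails at $i$. Since $z_i=p_{\varphi_i(w)}$ weakly dominates $x_i$, so does a second member of $B_0$. Substituting that member for $z_i$ gives $\tilde z\in D(v)$ with $\tilde z\wdom x$. Now $\tilde z$ does not point at $w$, and by \eqref{eq:unique} it points at no other label. Hence $\tilde z\in D(v,\Phi)$, a contradiction.

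\smallskip
\emph{Step 3: the structure of $\Lambda(x)$.} We have two implications:
\begin{align}
(v,w),(v',w')\in\Lambda(x)\text{ and }w\ne w'&\ \Longrightarrow\ v'=w\text{ or }v=w',\label{eq:F1}\\
(v',v),(v,w)\in\Lambda(x)&\ \Longrightarrow\ \varphi_{i(v,w)}(v')\ne0.\label{eq:F2}
\end{align}
If \eqref{eq:F1} failed, Lemma~\ref{lem:code}(a) and (L1) would give a coordinate with $x_i\in Z_1\cap Z_2$. If \eqref{eq:F2} failed, (L1) for $(v',v)$ would give $x_{i(v,w)}\in Z_1$, contradicting (L2) for $(v,w)$.

We deduce that at least one of the following holds:
\begin{enumerate}[label=(\Alph*)]
\item there is a label $w^*$ that is the second entry of every pair in $\Lambda(x)$;
\item there is a layer that contains the first entry of no pair in $\Lambda(x)$.
\end{enumerate}
Suppose that (A) fails. By \eqref{eq:F1}, $\Lambda(x)$ contains two pairs of the form $(v_1,v_2)$ and $(v_2,v_3)$. By Lemma~\ref{lem:code}(b), there is a layer on which both $\varphi_{i(v_1,v_2)}$ and $\varphi_{i(v_2,v_3)}$ vanish. This layer does not contain $v_2$. Suppose that $(v,w)\in\Lambda(x)$ with $v$ in this layer. By \eqref{eq:F2}, $w\ne v_1$ and $w\ne v_2$. Applying \eqref{eq:F1} to $(v,w)$ and $(v_1,v_2)$ gives $v_1=w$ or $v=v_2$, and both are false. So (B) holds.

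\smallskip
\emph{Step 4: conclusion.} Put
\[
E_a=\bigcup_{\ell\in[5]}E\bigl((a,\ell)\bigr),\qquad
K(a,F)=\bigcup_{\ell\in[5]}D\bigl((a,\ell),\Phi_\ell\bigr),
\]
where $\Phi_\ell=\bigl((F\cup\{a\})\times[5]\bigr)\setminus\{(a,\ell)\}$. By Step~1, each of the five parts of $K(a,F)$ is internally stable, its members avoid the other four parts, and (i) holds.

If $x$ satisfies (A), choose such a label $w^*=(a^*,\ell^*)$ and set $\lambda(x)=a^*$. When $a^*\notin F$ we have $w^*\notin\Phi_{\ell^*}$, so the part of $K(a,F)$ with index $\ell^*$ weakly dominates $x$ by Step~2. If $x$ does not satisfy (A), set $\lambda(x)=1$. By Step~2, the part indexed by the layer in (B) weakly dominates $x$, for all $a$ and $F$. This proves (ii).
\end{proof}

\begin{proposition}\label{prop:lift}
Let $I_1,\dots,I_q$ be a deterrence family of a couples market $P$, and let $S$ be the sum of $2k(q)$ copies of $Q$. Then $P+S$ has a farsighted stable set whose projection on $P$ is $I_1\cup\dots\cup I_q$.
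\end{proposition}

\begin{proof}
For $a\in[q]$ and $\mu\in I_a$, let $F(a,\mu)$ be the set of indices $a'\ne a$ such that $\mu$ does not avoid $I_{a'}$. With the notation of Lemma~\ref{lem:switch}, define
\[
V=\bigcup_{a\in[q]}\ \bigcup_{\mu\in I_a}\ \{\mu\}\times K\bigl(a,F(a,\mu)\bigr).
\]
Its projection on $P$ is as stated.

Let $(\mu,z)\wdom(\mu',z')$ be members of $V$ that arise from indices $a$ and $a'$. If $a\ne a'$, then $a'\in F(a,\mu)$, so $z$ avoids $E_{a'}$. This contradicts $z\wdom z'\in E_{a'}$. Hence $a=a'$. Internal stability of $I_a$ gives $\mu=\mu'$, and internal stability of $K(a,F(a,\mu))$ gives $z=z'$. So $V$ is internally stable.

Let $(\nu,x)$ be acceptable, and put $a^*=\lambda(x)$. The deterrence family provides a matching $\mu\wdom\nu$ that belongs to $I_{a^*}$ or avoids it. In the first case let $a=a^*$. In the second let $a$ be any index with $\mu\in I_a$. In both cases $a^*\notin F(a,\mu)$, so $K(a,F(a,\mu))$ weakly dominates $x$. Thus $V$ is dominating, and Lemma~\ref{lem:acceptable}(b) completes the proof.
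\end{proof}

\begin{remark}
Proposition~\ref{prop:lift} requires no regional structure. Every couples market with $N$ acceptable matchings has a farsighted stable set once $2\lceil3240\ln(5N)\rceil$ separate copies of $Q$ are added to it. The role of Section~\ref{sec:regions} is to make the number of copies negligible relative to the size of the market.
\end{remark}

\section{Large markets without stable matchings}\label{sec:large}

Fix $b\ge3$. Call a region \emph{small} if it has at most $b$ hospitals and at most $b$ applicants, and \emph{large} otherwise.

\begin{theorem}\label{thm:main}
For each $b\ge3$ there is a constant $\kappa=\kappa(b)$ with the following property. Let $P$ be a regional market with $n$ regions and $d$ tiers, in which at least
\begin{equation}\label{eq:bound}
\kappa\Bigl(\sqrt{nd}\,\ln\frac{2n}{d}+\sum_{j\ \mathrm{large}}\ln|\A(P_j)|\Bigr)
\end{equation}
regions are closed copies of $Q$. Then:
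\begin{enumerate}[label=(\roman*)]
\item $P$ has a farsighted stable set.
\item For every closed region $j$, the projections on $j$ of the farsighted stable sets of $P$ are exactly the self-enforcing sets of $P_j$. In particular, a matching of $P_j$ occurs in some farsighted stable set of $P$ if and only if it belongs to $L(P_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Projections are self-enforcing by Proposition~\ref{prop:self}(a). Conversely, fix a closed region $j_0$ and a self-enforcing set $X$ of $P_{j_0}$. We construct a farsighted stable set with projection $X$. This also proves (i), because a closed region exists by hypothesis and has a self-enforcing set by Lemma~\ref{lem:banks}.

Let $\kappa_1$ be as in Lemma~\ref{lem:sum}, and put
\[
\Gamma=5\kappa_1\sqrt{nd}\,\ln\frac{2n}d+\sum_{j\ \mathrm{large}}\ln|\A(P_j)|+b\ln(2b+1),\qquad q=\lfloor\exp\Gamma\rfloor.
\]
Since $\sqrt{nd}\ln(2n/d)\ge\ln2$, we can choose $\kappa$, depending only on $b$, so that \eqref{eq:bound} is at least $2k(q)+1$. Then $P=P'+S$, where $S$ consists of $2k(q)$ closed copies of $Q$ other than region $j_0$.

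Refine the tiers of $P'$ as follows. Region $j_0$ alone forms a new first tier. Split what remains of each original tier into consecutive tiers: one for each large region, and one for all of its small regions together. Condition (R2) still holds, because $j_0$ is closed and a couple applies to at most one region of each original tier.

For the first tier, use the singletons of $X$ as the deterrence family for $U=C$, and Lemma~\ref{lem:banks} for the other sets $U$. These families have size at most $|\A(P_{j_0})|$, which is at most $(2b+1)^b$ if $j_0$ is small. For a tier consisting of a large region $j$, Lemma~\ref{lem:banks} gives a family of size at most $|\A(P_j)|$ for every $U$.

At most $d$ tiers remain. For every $U$, each of them is a sum of markets with at most $b$ hospitals and $b$ couples, and there are at most $n$ summands in total. Apply Lemma~\ref{lem:sum} with $g=\lceil\sqrt{n/d}\,\rceil\le2\sqrt{n/d}$. The bounds on the logarithms of the sizes add up to at most
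\[
\kappa_1\Bigl(dg+\frac ng\ln(2g)\Bigr)\le\kappa_1\sqrt{nd}\,\Bigl(2+2\ln\frac{2n}d\Bigr)\le5\kappa_1\sqrt{nd}\,\ln\frac{2n}d .
\]
By Lemma~\ref{lem:tiers}, $P'$ has a deterrence family of size at most $q$ whose union has projection $X$ on region $j_0$. Repeat members until the size is $q$, and apply Proposition~\ref{prop:lift}.
\end{proof}

When all regions are small and there are few tiers, the copies of $Q$ required by Theorem~\ref{thm:main} need not be put in place by anyone. Call a region \emph{random} if it is generated as follows. It has between $3$ and $b$ hospitals and between $3$ and $b$ resident couples. Residents accept no hospital outside the region, and no other couple applies to it. Each resident couple ranks the local pairs, including $(u,u)$, uniformly at random. Each hospital ranks the resident students and $\emptyset$ uniformly at random. All these rankings are independent, within and across regions.

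\begin{theorem}\label{thm:random}
For all $b\ge3$ and $\varepsilon>0$ there are $\delta,\gamma>0$ with the following property. Consider a regional market with $n$ regions, all small, and at most $\delta n$ tiers. Suppose that at least $\varepsilon n$ regions are random, and let all other preferences be arbitrary subject to (R1) and (R2). Then, with probability at least $1-2\exp(-\gamma n)$, the market has no stable matching, it has a farsighted stable set, and conclusion (ii) of Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
There are finitely many possibilities for a random region, and each has positive probability. Agents beyond those of $Q$ or $R$ may be of the kind that we disregard. So there is $\pi=\pi(b)>0$ such that each random region is a copy of $Q$ with probability at least $\pi$, and a copy of $R$ with probability at least $\pi$. By Hoeffding's inequality, with probability at least $1-2\exp(-\pi^2\varepsilon n/2)$ there are at least $\pi\varepsilon n/2$ closed copies of each market. Put $\gamma=\pi^2\varepsilon/2$.

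A stable matching is acceptable, so its restriction to a closed copy of $R$ would be a stable matching of $R$. Hence there is none. With $x=d/n$, the quantity \eqref{eq:bound} equals $\kappa n\sqrt x\ln(2/x)$. Choose $\delta$ so that $\kappa\sqrt x\ln(2/x)\le\pi\varepsilon/2$ for all $x\in(0,\delta]$. Then Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}
Consider a closed copy of $R$ in a market that satisfies the hypothesis of Theorem~\ref{thm:main}. The elimination in Proposition~\ref{prop:self}(b) deletes the empty matching. If a self-enforcing set contains $\rho_a$, then taking $\nu=\rho_{a+1}$ shows that it contains $\rho_{a+2}$. So $\{\rho_0,\rho_1,\rho_2\}$ is the only self-enforcing set, and every farsighted stable set of the large market has exactly this projection. By comparison, $R$ in isolation has no farsighted stable set, and AFMV find that each two-element subset of $\{\rho_0,\rho_1,\rho_2\}$ is a DEM farsighted stable set.
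\end{example}

\section{Concluding remarks}\label{sec:conc}

In the markets of Theorem~\ref{thm:random}, size has opposite effects on the two notions of stability. One closed region without a stable matching rules out a stable matching for the whole market. A small fraction of suitable regions is enough to give the whole market a farsighted stable set.

The sets we construct correlate the outcomes of regions that have no agent in common. Example~\ref{ex:roth} shows that this cannot be avoided: if a farsighted stable set of $R+P'$ were a product, its first factor would be a farsighted stable set of $R$. Farsighted stability should therefore not be tested one submarket at a time. Under the hypothesis of Theorem~\ref{thm:main}, the exact local test is self-enforcement.

The results are asymptotic, and the constants are far too large to apply to a market of realistic size. Some assumption on the composition of the market is also needed, since $R$ together with any number of regions without applicants has no farsighted stable set. We leave two questions open. The first is whether the common ranking in (R2) can be dropped. The second is whether $Q$ can be dispensed with in replica economies: for every couples market $P$, does the sum of some positive number of copies of $P$ have a farsighted stable set?

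\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Ashlagi, I., M. Braverman and A. Hassidim (2014). Stability in large matching markets with complementarities. \emph{Operations Research} 62, 713--732.
\item Atay, A., S. Funck, A. Mauleon and V. Vannetelbosch (2025). Matching markets with farsighted couples. \emph{Social Choice and Welfare} 64, 465--481. Preprint arXiv:2304.12276.
\item Banks, J. S. (1985). Sophisticated voting outcomes and agenda control. \emph{Social Choice and Welfare} 1, 295--306.
\item Berger, J. M. (1961). A note on error detection codes for asymmetric channels. \emph{Information and Control} 4, 68--73.
\item Brandt, F. (2011). Minimal stable sets in tournaments. \emph{Journal of Economic Theory} 146, 1481--1499.
\item Chwe, M. S.-Y. (1994). Farsighted coalitional stability. \emph{Journal of Economic Theory} 63, 299--325.
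\item Diamantoudi, E. and L. Xue (2003). Farsighted stability in hedonic games. \emph{Social Choice and Welfare} 21, 39--61.
\item Do\u{g}an, B. and L. Ehlers (2026). Existence of myopic-farsighted stable sets in matching markets. \emph{Econometrica} 94, 811--841.
\item Friedman, A. D., R. L. Graham and J. D. Ullman (1969). Universal single transition time asynchronous state assignments. \emph{IEEE Transactions on Computers} C-18, 541--547.
\item Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
\item Gargano, L., J. K\"orner and U. Vaccaro (1993). Sperner capacities. \emph{Graphs and Combinatorics} 9, 31--46.
\item Harsanyi, J. C. (1974). An equilibrium-point interpretation of stable sets and a proposed alternative definition. \emph{Management Science} 20, 1472--1495.
\item Herings, P. J.-J., A. Mauleon and V. Vannetelbosch (2009). Farsightedly stable networks. \emph{Games and Economic Behavior} 67, 526--541.
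\item Herings, P. J.-J., A. Mauleon and V. Vannetelbosch (2010). Coalition formation among farsighted agents. \emph{Games} 1, 286--298.
\item Klaus, B. and F. Klijn (2005). Stable matchings and preferences of couples. \emph{Journal of Economic Theory} 121, 75--106.
\item Klaus, B., F. Klijn and T. Nakamura (2009). Corrigendum to ``Stable matchings and preferences of couples''. \emph{Journal of Economic Theory} 144, 2227--2233.
\item Klaus, B., F. Klijn and M. Walzl (2011). Farsighted stability for roommate markets. \emph{Journal of Public Economic Theory} 13, 921--933.
\item Kojima, F., P. A. Pathak and A. E. Roth (2013). Matching with couples: stability and incentives in large markets. \emph{Quarterly Journal of Economics} 128, 1585--1632.
\item Mauleon, A., V. Vannetelbosch and W. Vergote (2011). Von Neumann--Morgenstern farsightedly stable sets in two-sided matching. \emph{Theoretical Economics} 6, 499--521.
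\item Nguyen, T. and R. Vohra (2018). Near-feasible stable matchings with couples. \emph{American Economic Review} 108, 3154--3169.
\item Roth, A. E. (1984). The evolution of the labor market for medical interns and residents: a case study in game theory. \emph{Journal of Political Economy} 92, 991--1016.
\item Roth, A. E. (2008). Deferred acceptance algorithms: history, theory, practice, and open questions. \emph{International Journal of Game Theory} 36, 537--569.
\item Vartiainen, H. (2015). Dynamic stable set as a tournament solution. \emph{Social Choice and Welfare} 45, 309--327.
\end{list}

\end{document}
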